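\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}

\title{Sharp accuracy of the likelihood ratio test for quantitative trait locus effects in location and scale in backcross studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In interval mapping with a location-scale kernel, the likelihood ratio statistic for the existence of a quantitative trait locus is known to converge to the supremum of a $\chi^2_2$ process. We prove this limit under only finite Fisher information and a polynomial tail bound. For smooth kernels we then determine the accuracy of the limit in terms of both the sample size $n$ and the recombination frequency $r$. The Kolmogorov error is of order $\min\{\sqrt r,\,1/(n\sqrt r)\}$, from above and from below, up to an additive $O(1/n)$. It is therefore $O(1/n)$ for fixed markers, but of exact order $n^{-1/2}$ in the worst case over marker spacings. Replacing $r$ by an explicit effective recombination frequency reduces the error to $O(1/n)$ uniformly in $r$. The normal, logistic, extreme-value and $t$ kernels are all covered.
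\end{abstract}

\section{Introduction}

The search for a quantitative trait locus (QTL) usually begins with a test of whether a marker interval contains one. In the interval mapping method of Lander and Botstein (1989), the individuals of a backcross are sorted by their genotypes at two flanking markers into the groups $MM/NN$, $MM/Nn$, $Mm/NN$ and $Mm/Nn$. Let $f_1$ and $f_2$ be the phenotype densities of the two QTL genotypes. If double recombination is excluded, the independent phenotypes $y_{ij}$, $j=1,\dots,n_i$, satisfy
\begin{equation}\label{model}
y_{1j}\sim f_1,\quad y_{2j}\sim\theta f_1+(1-\theta)f_2,\quad
y_{3j}\sim(1-\theta)f_1+\theta f_2,\quad y_{4j}\sim f_2,
\end{equation}
where $\theta\in[0,1]$ describes the unknown position of the QTL. An individual falls into the four groups with probabilities
\begin{equation}\label{prob}
(p_1,p_2,p_3,p_4)=\Big(\frac{1-r}2,\frac r2,\frac r2,\frac{1-r}2\Big),
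\end{equation}
where $r\le1/2$ is the recombination frequency between the markers. We call the members of groups 2 and 3 recombinants. The null hypothesis is $f_1=f_2$, under which $\theta$ is not identified.

For normal densities with a common variance, Chen and Chen (2005) showed that the likelihood ratio test (LRT) statistic converges to the supremum of a chi-square process. Aza\"is, Delmas and Rabier (2014) and Rabier (2014) studied the corresponding process along a chromosome. The closest work to ours is Liu, Li, Liu and Pu (2020), hereafter LLLP, who let $f_1$ and $f_2$ differ in both location and scale. Their Theorem 1 gives root-$n$ consistency of the maximum likelihood estimators (MLEs) and a $\chi^2_2$-process limit, for fixed $r$ and under seven conditions on the kernel. Liu and Hu (2023) treated double recombination with a penalized likelihood. Ekvall, H\"ossjer, Bottai and Albin (2026) derived limits for a broad class of problems with unidentified nuisance parameters, assuming uniform consistency and a uniform quadratic expansion.

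These are weak convergence results, and they do not say how accurate the limit is. In regular models the chi-square approximation has error $O(1/n)$ (Chandra and Ghosh, 1979). That theory does not apply here, because maximizing over $\theta$ produces a nonsmooth function of the scores. There is also a second sample size, the number of recombinants, which is often small. With $n=100$ and markers 5 cM apart, one of the simulation settings of LLLP, it is about five. We know of no earlier bound on the Kolmogorov error of the LRT in model \eqref{model}.

We make three contributions. First, we prove Theorem 1 of LLLP under two conditions that are weaker than theirs, and with no restriction on the number of recombinants. Second, for smooth kernels we give upper and lower bounds on the error of the limit that match up to an additive $O(1/n)$, simultaneously for all $n$ and $r$. We also find the exact leading term for closely linked markers. Third, we show that the same limiting family, evaluated at an effective recombination frequency, has error $O(1/n)$ uniformly in $r$.

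Section 2 states the results and Section 3 applies them to particular kernels. Section 4 is a discussion. The conditions and all proofs are in the Appendix.

\section{Main results}

Let $f$ be a known density, let $f(y;\mu,\sigma)=\sigma^{-1}f((y-\mu)/\sigma)$, and let $f_h=f(\cdot\,;\mu_h,\sigma_h)$ for $h=1,2$. Write $l_n(\theta,\mu_1,\mu_2,\sigma_1,\sigma_2)$ for the log-likelihood of \eqref{model}, where $n=\sum_i n_i$. The LRT statistic is
\[
R_n=2\Big\{\sup l_n(\theta,\mu_1,\mu_2,\sigma_1,\sigma_2)-\sup l_n(0.5,\mu,\mu,\sigma,\sigma)\Big\},
\]
with no bounds on the locations or scales. We set $R_n=\infty$ if $l_n$ is unbounded. All probabilities are computed under the null density $f(\cdot\,;\mu_0,\sigma_0)$.

Let $z_1,z_2$ be independent standard normal vectors in $\RR^2$, and define
\[
F(u;\gamma)=\Pr\Big(\max_{|\phi|\le\gamma}|z_1\cos\phi+z_2\sin\phi|^2\le u\Big),\qquad u,\gamma\ge0.
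\]
The substitution $\tan\phi=(2\theta-1)\tan\gamma$ shows that the limit $R$ of LLLP has distribution function $F(\cdot\,;\arcsin\sqrt r)$.

\subsection{Asymptotic properties under the null}

We first regard the group sizes as fixed. We assume only that, for some constant $c_0>0$,
\begin{equation}\label{design}
n_1\ge c_0n,\qquad n_4\ge c_0n.
\end{equation}
Define $\gamma_n\in[0,\pi/2)$ through the sample correlation of the two marker genotypes,
\[
\cos2\gamma_n=\frac{n_1n_4-n_2n_3}{\{(n_1+n_2)(n_3+n_4)(n_1+n_3)(n_2+n_4)\}^{1/2}}.
\]
If $n_i/n\to p_i$, then $\gamma_n\to\arcsin\sqrt r$.

\begin{thm}\label{t1}
Suppose that $f$ satisfies Conditions B1 and B2 in the Appendix. Along any sequence of designs satisfying \eqref{design},
\begin{itemize}
\item[(i)] the MLEs exist with probability tending to one, and $\hat\mu_h=\mu_0+O_p(n^{-1/2})$ and $\hat\sigma_h=\sigma_0+O_p(n^{-1/2})$ for $h=1,2$;
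\item[(ii)] $\sup_u|\Pr(R_n\le u)-F(u;\gamma_n)|\to0$.
\end{itemize}
\end{thm}

Condition B1 is the tail condition A6 of LLLP. Condition B2 is finite Fisher information, which follows from their A2 and A4. Theorem \ref{t1} thus contains their limit theorem, and it needs neither higher derivatives, nor full support, nor identifiability of mixtures.

Condition B1 cannot simply be deleted. The kernel $f(y)\propto\{(e+|y|)\log^2(e+|y|)\}^{-1}$ satisfies B2, but its likelihood tends to infinity when $\mu$ equals an observation and $\sigma\to0$.

\subsection{Accuracy of the limiting distribution}

Let $T=-f'/f$ and $U=-1-yf'/f$ be the location and scale scores, and let $\bm A$ be their covariance matrix under $f$. Put $\xi=\bm A^{-1/2}(T,U)^\tau$. With the data standardized so that $(\mu_0,\sigma_0)=(0,1)$, the score contrast of the recombinants is
\[
V=\sum_{j=1}^{n_2}\xi(y_{2j})-\sum_{j=1}^{n_3}\xi(y_{3j}).
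\]
Define
\[
m=n_2+n_3,\qquad c_n=\frac{E|V|}{\sqrt{\pi m/2}},\qquad b_n=\frac{m+1}{\min(n_2,n_3)+1},
\]
with $c_n=1$ if $m=0$. The factor $c_n$ would equal one if $V$ were normal. The factor $b_n$ is bounded when the two recombinant groups are of comparable size.

\begin{thm}\label{t2}
Suppose that $f$ satisfies Conditions B1 and B3. There is a constant $C$, depending only on $f$ and $c_0$, such that for every design satisfying \eqref{design},
\[
\sup_u|\Pr(R_n\le u)-F(u;c_n\gamma_n)|\le\frac{Cb_n}{n}
\qquad\text{and}\qquad |c_n-1|\le\frac{Cb_n}{m+1}.
\]
Consequently $\sup_u|\Pr(R_n\le u)-F(u;\gamma_n)|\le Cb_n/\sqrt{n(m+1)}$.
\end{thm}

In particular, if $r>0$ is fixed and $n_i=np_i+O(1)$, the limit of LLLP holds with error $O(1/n)$.

In an actual backcross, $(n_1,\dots,n_4)$ is multinomial with probabilities \eqref{prob}. For this design define the \emph{effective recombination frequency}
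\begin{equation}\label{rstar}
r_*=\frac{2}{\pi n}\,(E|V|)^2,
\end{equation}
where the expectation now includes the group sizes. Since $E|V|^2=2nr$, we have $r_*\le4r/\pi<1$. Also let
\[
\Delta_n(r)=\sup_u|\Pr(R_n\le u)-\Pr(R\le u)|,\qquad
\tau_n(r)=\min\Big\{\sqrt r,\ \frac1{n\sqrt r}\Big\}.
\]

\begin{thm}\label{t3}
Suppose that $f$ satisfies Conditions B1 and B3 and that the design is multinomial. There are positive constants $c$ and $C$, depending only on $f$, such that for all $n$ and all $r\in(0,1/2]$,
\begin{itemize}
\item[(i)] $\sup_u|\Pr(R_n\le u)-F(u;\arcsin\sqrt{r_*})|\le C/n$;
\item[(ii)] $c\,\tau_n(r)-C/n\le\Delta_n(r)\le C\{\tau_n(r)+1/n\}$.
\end{itemize}
Further, if $r\to0$ and $nr\to\infty$, then uniformly in $u\ge0$,
\begin{equation}\label{exact}
\Pr(R_n>u)-\Pr(R>u)=-\frac{E|\xi|^4}{64\,n\sqrt r}\sqrt{\frac{2u}{\pi}}\,e^{-u/2}+o\Big(\frac1{n\sqrt r}\Big).
\end{equation}
\end{thm}

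Part (ii) holds for every admissible kernel. It shows that $\Delta_n(r)$ has exact order $\tau_n(r)$ whenever $r$ is below a fixed constant and $n^2r$ is above one. In particular, the rate $1/n$ is exact for every sufficiently small fixed $r$. The largest error over $r$ has exact order $n^{-1/2}$, and this order is reached at $r=1/n$. Part (i) removes the loss.

The reason for these rates is as follows. For small $r$, maximizing over $\theta$ raises the rejection probability by an amount proportional to $E|V|/\sqrt n$, which is about $\sqrt r$. The limit treats $V$ as normal, although $V$ has only about $nr$ terms. This makes a relative error of order $\min\{1,1/(nr)\}$. Mattner (2007) found a related square-root effect when a test statistic is maximized over a few optional observations.

Two points in the proof go beyond the regular theory. First, the $n^{-1/2}$ term must cancel even though the maximizing $\theta$ is a discontinuous function of the scores. Lemma \ref{sym} shows that the cancellation costs only $O(1/n)$, with no logarithmic factor. Second, the Edgeworth error for the recombinants is of order $1/m$, which need not be small. We isolate the term in $|V|$ and show that the remaining influence of these observations is of order $m/n$.

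\section{Examples}

Theorem \ref{t1} applies to the Laplace kernel, and to gamma and beta kernels whose shape parameters exceed two. All of these violate Condition A2 of LLLP.

The four kernels considered by LLLP satisfy B1, and they satisfy B3 with the following functions $M$:
\[
\begin{array}{llll}
\text{normal:}&C(1+y^2), &\qquad\text{logistic:}&C(1+|y|),\\[2pt]
t:&C, &\qquad\text{extreme-value, }f(y)=\exp(y-e^y):&C(1+|y|)(1+e^{2y}).
\end{array}
\]
To check this, it suffices to bound the derivatives of order $j$ of $\log f(y;\mu,\sigma)$ by $CM^j$, which is immediate in each case.

For the normal kernel, $|\xi|^2=(y^4+1)/2$ and $E|\xi|^4=28$. The constant $E|\xi|^4/64$ in \eqref{exact} is then $7/16$. In the same regime, the proof of \eqref{exact} gives $r_*=r-7/(8n)+o(1/n)$.

To use Theorem \ref{t3}(i), one computes $r_*$ from \eqref{rstar} or from the integral \eqref{fourier} below, and substitutes it for $r$ in the representation of LLLP. No mixture model has to be fitted to obtain the critical value.

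\section{Discussion}

The limit found by LLLP holds under first-order conditions alone. For smooth kernels its error is governed by the expected number of recombinants, and a change in one parameter makes the error $O(1/n)$ at every marker spacing.

Theorems \ref{t2} and \ref{t3} use four derivatives of the kernel, one more than LLLP assume. We have not identified the remaining term of order $1/n$, so the lower bound in Theorem \ref{t3}(ii) is informative only for small $r$. For the same reason, \eqref{exact} need not give the sign of the total error at moderate $r$. Double recombination and scans over many intervals are not treated.

\section*{Appendix}

\subsection*{Regularity conditions}

\begin{description}
\item[B1. (Tail condition)] $f(y)\le C(1+|y|)^{-1-a_0}$ for some $a_0>0$ and $C<\infty$.
\item[B2. (Finite information)] $f$ is locally absolutely continuous and $\int_{f>0}(1+y^2)f'^2/f\,dy<\infty$.
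\item[B3. (Smoothness)] $f$ is positive and four times continuously differentiable. There is a function $M\ge1$ with $\int M^{12}f\,dy<\infty$ such that, for $(\mu,\sigma)$ in a neighborhood of $(0,1)$, every partial derivative in $(\mu,\sigma)$ of order $j\le4$ satisfies $|\partial^jf(y;\mu,\sigma)|\le M(y)^jf(y;\mu,\sigma)$.
\end{description}
Condition B3 implies B2. The matrix $\bm A$ is nonsingular, because a linear relation between $T$ and $U$ would make $(c_1+c_2y)f(y)$ constant.

\subsection*{Notation and technical lemmas}

By invariance we take $(\mu_0,\sigma_0)=(0,1)$. The constants $c$, $C$ and those in $O(\cdot)$ depend only on $f$ and $c_0$. We may assume that $n$ is large. We write $\Phi$ for the standard normal measure in any dimension, and
\[
\eps=n^{-1/2},\qquad \delta=\sqrt{m/n},\qquad q_i=n_i/n,\qquad \bar a=q_1-q_4,\qquad \bar b=q_2-q_3.
\]
Let $f_\vartheta$ be the density with $(\mu,\sigma-1)^\tau=\bm A^{-1/2}\vartheta$. Its score at $\vartheta=0$ is $\xi$. Put $t=2\theta-1$ and $s(t)=(1,t,-t,-1)$. Group $i$ then has density $\{(1+s_i)f_{\vartheta_1}+(1-s_i)f_{\vartheta_2}\}/2$. With $\bar s=\sum_iq_is_i$, define $\bm a,\bm b\in\RR^4$, the numbers $d_i(t)$ and the unit vector $\bm e(t)$ by
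\[
\bm a+t\bm b=\big(\sqrt{q_i}\,(s_i-\bar s)\big)_{i\le4},\qquad
d_i=\frac{s_i-\bar s}{|\bm a+t\bm b|},\qquad \bm e(t)=(\sqrt{q_i}\,d_i)_{i\le4}.
\]
Direct calculation and \eqref{design} give $|\bm b|^2=\delta^2-\bar b^2$, $\bm a\cdot\bm b=-\bar a\bar b$ and $2c_0\le|\bm a+t\bm b|^2\le1$. For each $t$ we use local parameters $w=(\alpha,\beta)\in\RR^2\times\RR^2$ defined by
\begin{equation}\label{local}
\vartheta_1=\eps(\alpha+d_1\beta),\qquad\vartheta_2=\eps(\alpha+d_4\beta).
\end{equation}
The null model is $\beta=0$. The weighted mean of $\vartheta_1$ and $\vartheta_2$ in group $i$ is $\eps(\alpha+d_i\beta)$. Since $\sum q_id_i=0$ and $\sum q_id_i^2=1$, the information matrix for $w$ is the identity. Let $L(t,w)$ be the log-likelihood minus its value at the true parameter.

For $x=(x_1,\dots,x_4)\in(\RR^k)^4$ with $k\ge2$, let $\tilde x_i$ be the first two coordinates of $x_i$. Put $x^\circ=(x_1,x_4)$ and $x'=(x_2,x_3)$, and define
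\[
S_0(x)=\sum_i\sqrt{q_i}\,\tilde x_i,\qquad Z(t,x)=\sum_i\sqrt{q_i}\,d_i\tilde x_i,\qquad
\bar V(x')=\frac{\sqrt{n_2}\,\tilde x_2-\sqrt{n_3}\,\tilde x_3}{\sqrt m},
\]
with $\bar V=0$ if $m=0$. When $\tilde X_i=n_i^{-1/2}\sum_j\xi(y_{ij})$, the score for $w$ is $S=(S_0(X),Z(t,X))$. Empty groups have $X_i=0$.

The first lemma applies the compactness argument of Wald (1949) to blocks of observations. The device of grouping observations goes back to Kiefer and Wolfowitz (1956).

\begin{lem}\label{loc}
Assume B1, \eqref{design} and that $f$ is continuous. Fix a neighborhood $\mathcal U$ of $(0,1)$. With probability at least $1-Ce^{-cn}$, the MLEs exist, and $l_n$ is smaller than its value at the true parameter whenever $(\mu_h,\sigma_h)\notin\mathcal U$ for some $h$. Here $c$ and $C$ may depend on $\mathcal U$.
\end{lem}

\begin{proof}
Fix an integer $k_0$ with $(k_0-1)a_0>1$. Spread each group as evenly as possible over $\lfloor c_0n/k_0\rfloor$ blocks. Each block has at least $k_0$ observations from each of groups 1 and 4, and at most $C$ observations in all. Hence there are finitely many block types.

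In a given block, let $d$ be the minimum of 1 and the smallest gap between observations. For each $h$, all observations but at most one satisfy $|y-\mu_h|\ge d/2$, and hence
\[
f_h(y)\le Cd^{-1-a_0}\min(\sigma_h^{-1},\sigma_h^{a_0})\le Cd^{-1-a_0}.
\]
The remaining one satisfies $f_h(y)\le C/\sigma_h$. A mixture is at most $\max(f_1,f_2)$, so the likelihood of the block is at most
\[
Cd^{-C}\prod_{h=1}^2\max(1,\sigma_h^{-1})\min(\sigma_h^{-1},\sigma_h^{a_0})^{k_0-1}.
\]
Each factor in the product is at most one and tends to zero as $\sigma_h\to0$ or $\infty$. If the scales stay in a compact set and some $|\mu_h|\to\infty$, the likelihood also tends to zero. The likelihood ratio $\Lambda$ of the block therefore extends continuously, by zero, to the one-point compactification of the parameter space. This gives existence of the MLEs.

For small $\lambda\in(0,1)$ we have $E\sup\Lambda^\lambda<\infty$. This follows from the Cauchy--Schwarz inequality, because $\Pr(d<x)\le Cx$ and $\int f^{1-2\lambda}<\infty$. If some $(\mu_h,\sigma_h)\ne(0,1)$, the block has a law different from the true one, so $E\Lambda^\lambda<1$ by Jensen's inequality. By dominated convergence and compactness, the parameters in question are covered by finitely many sets $O$ with $E\sup_O\Lambda^\lambda\le1-c$ for all block types. Multiply over the independent blocks and apply Markov's inequality.
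\end{proof}

\begin{lem}\label{geo}
Assume \eqref{design}. Then $\cos\gamma_n\ge c$. There are orthonormal vectors $\bm e_1,\bm e_2$ such that $\bm e(t)=\bm e_1\cos\phi+\bm e_2\sin\phi$, where $\phi$ runs over $[-\gamma_n,\gamma_n]$ and $c\delta\le d\phi/dt\le C\delta$. Indexing $Z$ by $\phi$, we have
\begin{equation}\label{Zexp}
Z(\phi,x)=z_1\cos\phi+z_2\sin\phi=z(x^\circ)+\ell(x')+\phi\bar V(x')+O(\delta^2|x|).
\end{equation}
Here $(z_1,z_2)$ are four orthonormal linear coordinates of $x$, $z$ consists of two orthonormal linear coordinates of $x^\circ$, and $\ell$ is linear with norm $O(\delta)$.
\end{lem}

\begin{proof}
If $m=0$, then $\bm b=0$ and $\gamma_n=0$, and any unit vector $\bm e_2\perp\bm e(0)$ will do. Let $m>0$. The vectors $s(1)$ and $s(-1)$ code the two marker genotypes, so the angle between $\bm e(1)$ and $\bm e(-1)$ is $2\gamma_n$. Take $\bm e_1$ and $\bm e_2$ in the directions of their sum and difference. The first coordinate of $\bm e(t)$ is at least $\sqrt{q_1}(1-\bar s)\ge2c_0^{3/2}$, so $\cos\gamma_n\ge c$.

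For every real $\lambda$ there is a real $\nu$ such that
\[
|\bm b-\lambda\bm a|^2=q_1(\lambda+\nu)^2+q_4(\lambda-\nu)^2+q_2(1-\nu)^2+q_3(1+\nu)^2
\ge2c_0\nu^2+\delta^2(1-|\nu|)_+^2\ge c\delta^2.
\]
Thus the angular speed $|\bm a\wedge\bm b|/|\bm a+t\bm b|^2$ lies between $c\delta$ and $C\delta$.

The two middle coordinates of $\bm e_1$ are $O(\delta)$, so its outer part has norm $1-O(\delta^2)$. This gives $z_1=z+\ell+O(\delta^2|x|)$. Next, $|\bm a+\bm b|-|\bm a-\bm b|=O(\delta^2)$ and $\bm b=\bm b'+O(\delta^2)$, where $\bm b'=(0,\sqrt{q_2},-\sqrt{q_3},0)$. Hence $\bm e(1)-\bm e(-1)=\lambda\bm b'+O(\delta^2)$ with $\lambda\ge2$, and $\bm e_2=\bm b'/\delta+O(\delta)$. So $z_2=\bar V+O(\delta|x|)$, and \eqref{Zexp} follows from $|\phi|\le C\delta$.
\end{proof}

\begin{lem}\label{anti}
(i) Write $x=(z,x^*)$ with $z\in\RR^2$. Let $N(x)=\max_\iota\lambda_\iota|z-z_\iota(x^*)|$, the maximum being over a compact family with $\lambda_\iota\ge\lambda>0$. If $|\Psi-N^2|\le\eta(1+|x|)^4$ and $p$ is a polynomial, then for all $u$,
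\[
\int\big|I(\Psi\le u)-I(N^2\le u)\big|\,|p|\,d\Phi\le C\eta.
\]
Here $C$ depends only on $\lambda$, the dimension, and bounds on the degree and coefficients of $p$.

(ii) For standard normal $z\in\RR^2$ and fixed $\ell,b\in\RR^2$, uniformly in $u\ge0$,
\[
\Pr\Big(\max_\pm|z+\ell\pm b|^2\le u\Big)=1-e^{-u/2}-\frac2\pi|b|\sqrt u\,e^{-u/2}+O(|\ell|^2+|b|^2).
\]
\end{lem}

\begin{proof}
(i) For fixed $x^*$, the set $\{z:N\le s\}$ is an intersection of discs. It is convex, with perimeter at most $2\pi s/\lambda$. Its points with $N\ge s'\ge0$ lie within $(s-s')/\lambda$ of its boundary. Hence $\{z:N^2\in\mathcal I\}$ has area at most $2\pi|\mathcal I|/\lambda^2$ for any interval $\mathcal I$. The two indicators differ only where $|N^2-u|\le\eta(1+|x|)^4$. The shell $j\le|x|<j+1$ therefore contributes at most $C\eta(2+j)^Ce^{-j^2/2}$, and we sum over $j$.

(ii) Put $d=|\ell|+|b|$ and $g=(z\cdot\ell+|z\cdot b|)/|z|$. Then $g$ is independent of $|z|$, $|g|\le d$ and $Eg=2|b|/\pi$. The maximum equals $(|z|+g)^2+O(d^2)$. By (i), and since $\Pr(|z|\le d)\le d^2/2$, the probability is $EG_2(\sqrt u-g)+O(d^2)$, where $G_2(s)=(1-e^{-s^2/2})I(s>0)$. The derivative of $G_2$ is Lipschitz, so Taylor's formula gives the result.
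\end{proof}

The next two lemmas use the following form of the polar representation of LLLP. Put
\[
\varrho^2=|z_1|^2+|z_2|^2,\qquad v=\varrho^{-2}\big(|z_1|^2-|z_2|^2,\ 2z_1\cdot z_2,\ 2\det(z_1,z_2)\big).
\]
This is the Hopf map. If $(z_1,z_2)$ is spherically symmetric, then $v$ is uniform on the unit sphere of $\RR^3$ and independent of $\varrho$. Write $(v_1,v_2)=\kappa(\cos2\phi_0,\sin2\phi_0)$ with $\kappa=(1-v_3^2)^{1/2}$. Then $\phi_0$ is uniform on $[-\pi/2,\pi/2]$ and independent of $(\varrho,\kappa)$, and
\begin{equation}\label{hopf}
|z_1\cos\phi+z_2\sin\phi|^2=\varrho^2\{1+\kappa\cos2(\phi-\phi_0)\}/2.
\end{equation}

\begin{lem}\label{Fsmooth}
Uniformly in $u$, the derivative $\partial_\gamma F(u;\gamma)$ is bounded and Lipschitz in $\gamma\ge0$. Moreover, $\partial_\gamma F(u;0)=-\sqrt{2u/\pi}\,e^{-u/2}$, and $\partial_\gamma F(1;\gamma)\le-c$ for $\gamma\le\pi/4$.
\end{lem}

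\begin{proof}
Let $J(\omega)=EG_4\{2u/(1+\kappa\cos\omega)\}$, where $G_4$ is the $\chi_4^2$ distribution function. By \eqref{hopf},
\[
F(u;\gamma)=\frac1\pi\int_0^\pi J\{(\omega-2\gamma)_+\}\,d\omega,\qquad
\partial_\gamma F=-\frac2\pi\big[J\{(\pi-2\gamma)_+\}-J(0)\big].
\]
The function $xG_4'(x)$ is bounded, and $1+\kappa\cos\omega\ge(1-\kappa^2\cos^2\omega)/2\ge(\sin^2\omega+v_3^2)/4$. As $|v_3|$ is uniform on $[0,1]$, we get for $0<\omega<\pi$
\[
0\le J'(\omega)\le C\int_0^1\frac{\sin\omega}{\sin^2\omega+x^2}\,dx\le C.
\]
This proves the first claim. The last claim follows from $J(\pi/2)>J(0)$ at $u=1$.

Finally, the maximum defining $F$ is $\max_\pm|z_1\pm\gamma z_2|^2+O(\gamma^2\varrho^2)$. Lemma \ref{anti} and $E|z_2|=\sqrt{\pi/2}$ give the derivative at zero. It agrees with the upcrossing term of Davies (1987).
\end{proof}

\begin{lem}\label{sym}
Let $Z(\phi,x)$ be as in Lemma \ref{geo}. Let $W(\phi,x)\in\RR^2$ be a homogeneous quadratic polynomial in $x$ whose coefficients are bounded by $C$ and $C$-Lipschitz in $\phi$. For $|c_1|\le C$ put
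\begin{equation}\label{Psi}
\Psi(x)=\max_{|\phi|\le\gamma_n}\{|Z|^2+2\eps Z\cdot W\}+c_1\eps^2|x|^4.
\end{equation}
Then $\sup_u|\Phi(\Psi\le u)-F(u;\gamma_n)|=O(\eps^2)$.
\end{lem}

\begin{proof}
Write $x=\rho\omega$ with $\rho=|x|$, and evaluate $Z$, $W$, $\varrho$ and $v$ at the uniformly distributed direction $\omega$. Define
\[
a=\max_\phi|Z|,\quad \Pi(\phi)=2Z\cdot W,\quad Q(\eta)=\max_\phi\{|Z|^2+\eta\Pi\},\quad
D(\eta)=Q(\eta)+Q(-\eta)-2a^2.
\]
We have $|\Pi|\le Ca$, and $\Pi$ is $C\varrho$-Lipschitz. Since $Q$ is convex, $D$ is nonnegative and nondecreasing for $\eta\ge0$.

\emph{Step 1.} We show that for all $A,\eta>0$,
\begin{equation}\label{key}
\Pr(a\le A)\le CA^2,\qquad E\{D(\eta)I(a\le A)\}\le C\eta^2A^2.
\end{equation}
Let $\hat\phi$ be the point of $[-\gamma_n,\gamma_n]$ nearest to $\phi_0$, which maximizes $|Z|$. Put $d=|\phi-\hat\phi|$. By \eqref{hopf},
\[
a^2-|Z(\phi)|^2=
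\begin{cases}
\varrho^2\kappa\sin^2d,&|\phi_0|\le\gamma_n,\\
\varrho^2\kappa\sin d\,\sin(2|\phi_0|-2\gamma_n+d),&|\phi_0|>\gamma_n.
\end{cases}
\]
The last angle lies in $[d,2|\phi_0|]\subset[0,\pi]$, so its sine is at least $\min(\sin d,|\sin2\phi_0|)$. Also $\sin d\ge cd$, because $d\le2\gamma_n\le\pi-c$. In both cases, $a^2-|Z|^2\ge c\varrho^2d\min(\kappa d,|v_2|)$. Comparing $Q(\pm\eta)$ with $a^2\pm\eta\Pi(\hat\phi)$ gives
\[
D(\eta)\le2\sup_{d\ge0}\big\{C\eta\min(\varrho d,a)-c\varrho^2d\min(\kappa d,|v_2|)\big\}
\le\frac{C\eta^2}\kappa+C\eta a\,I(\varrho|v_2|\le C\eta).
\]
Now $a\ge|z_1|=\varrho\,|v-(-1,0,0)|/2$. Thus $a\le A$ forces $v$ into the cap $\mathcal C$ of points within distance $y=2A/\varrho$ of $(-1,0,0)$. Given $\varrho$, for every $y'>0$,
\[
\Pr(\mathcal C)\le Cy^2,\qquad E(\kappa^{-1}I_{\mathcal C})\le Cy^2,\qquad \Pr(\mathcal C,\ |v_2|\le y')\le Cyy'.
\]
For $y\le1/2$ these bounds follow by projecting onto $(v_2,v_3)$ and noting that $\kappa\ge1/2$ on $\mathcal C$. For $y>1/2$ they follow from $E\kappa^{-1}=\pi/2$ and the uniform law of $v_2$. Finally $E\varrho^{-2}<\infty$, since $\varrho^2$ is a beta variable with first parameter 2. This proves \eqref{key}.

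\emph{Step 2.} By right continuity we may take $u>0$. Put $Q_1(\eta)=Q(\eta)+c_1\eta^2$ and $\rho_0=\sqrt u/a$. Since $\Pi$ is odd in $\omega$, we have $\Psi(\pm\rho\omega)=\rho^2Q_1(\pm\eps\rho)$. On $|\eta|\le a$ the function $Q_1$ is $Ca$-Lipschitz. So there is $c_2>0$ such that, on $\eps\rho\le c_2a$, we have $|Q_1(\pm\eps\rho)-a^2|\le a^2/2$ and both functions $\rho^2Q_1(\pm\eps\rho)$ are increasing. By \eqref{key} and the independence of $\rho$ and $\omega$, the set $\mathcal N=\{\eps\rho>c_2a/4\}$ has measure $O(\eps^2)$.

If $\eps\rho_0>c_2a/2$, then outside $\mathcal N$ we have $\rho<\rho_0/2$, so both $\Psi\le u$ and $\rho a\le\sqrt u$ hold. If $\eps\rho_0\le c_2a/2$, the equations $\rho^2Q_1(\pm\eps\rho)=u$ have unique roots $\rho_\pm\in[\rho_0/2,2\rho_0]$. Outside $\mathcal N$, the event $\Psi(\pm\rho\omega)\le u$ is then $\rho\le\rho_\pm$. Let $G$ be the distribution function of $\rho$. Averaging over $\omega$ and $-\omega$ yields
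\begin{equation}\label{second}
\Phi(\Psi\le u)-F(u;\gamma_n)=\tfrac12E\big[\{G(\rho_+)+G(\rho_-)-2G(\rho_0)\}I(\eps\rho_0\le c_2a/2)\big]+O(\eps^2).
\end{equation}

Put $\zeta=\eps\rho_0/a$. The identity $\rho_\pm=\rho_0\{Q_1(\pm\eps\rho_\pm)/a^2\}^{-1/2}$ first gives $\rho_\pm=\rho_0\{1+O(\zeta)\}$. Hence $Q_1(\pm\eps\rho_\pm)=Q(\pm\eps\rho_0)+O(a^2\zeta^2)$. Substituting again,
\[
\rho_++\rho_--2\rho_0=-\frac{\rho_0D(\eps\rho_0)}{2a^2}+O(\rho_0\zeta^2).
\]
Since $G'(\rho)\propto\rho^{4k-1}e^{-\rho^2/2}$, Taylor's formula bounds the expression in braces in \eqref{second} by
\[
C\rho_0e^{-\rho_0}\{D(\eps\rho_0)+\eps^2\}/a^2.
\]
On $\{A/2<a\le A\}$ we have $y\le\rho_0<2y$ with $y=\sqrt u/A$. By \eqref{key} and the monotonicity of $D$, this event contributes at most $C\eps^2y(1+y^2)e^{-y}$. The sum over $A=1,1/2,1/4,\dots$ is $O(\eps^2)$ uniformly in $u$.
\end{proof}

Under B3, consider all products of ratios $\partial^jf/f$, taken at $(0,1)$, of total order at most three. Center them, and let $\psi=(\psi_1,\dots,\psi_k)$ be an $L^2(f)$-orthonormal basis of their span with $(\psi_1,\psi_2)^\tau=\xi$. Then $\psi$ is continuously differentiable and $E|\psi|^4<\infty$.

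\begin{lem}\label{edge}
Assume B3. Let $P_N$ be the law of $N^{-1/2}\sum_{j\le N}\psi(y_j)$ for a sample from $f$, with $P_0$ the point mass at zero. There is an odd polynomial $p_0$ of degree at most three such that, for all $N\ge0$,
\[
\int(1+|x|)^4\,\big|P_N-\{1+(N+1)^{-1/2}p_0\}\Phi\big|(dx)\le\frac{C}{N+1}.
\]
Moreover, $\sup_{|x|\ge x_0}|Ee^{ix\cdot\xi}|<1$ for every $x_0>0$.
\end{lem}

\begin{proof}
We use Theorem 19.5 of Bhattacharya and Rao (1976) with $s=4$. It concerns independent, identically distributed vectors with mean zero, nonsingular covariance, a finite fourth moment and a nonzero absolutely continuous component. It states that the Edgeworth expansion through order $N^{-1}$ has error $o(N^{-1})$ in variation norm with weight $1+|x|^4$. Dropping the $N^{-1}$ term leaves the stated bound, with $p_0$ the usual skewness polynomial.

No nontrivial linear combination of the $\psi_j$ is constant. Hence the vectors $\psi'(y)$ span $\RR^k$, and $(y_1,\dots,y_k)\mapsto\sum_j\psi(y_j)$ is a local diffeomorphism somewhere. As $f>0$, a sum of $k$ terms has a nonzero absolutely continuous component. This gives the last claim, and it lets us apply the cited theorem to blocks of $k$ terms.

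The fewer than $k$ leftover terms rescale the normalized sum by $1+O(1/N)$ and add an independent centered vector $Y/\sqrt N$ with $E|Y|^4\le C$. These operations preserve the order of the weighted error. By Taylor's formula and $EY=0$, they change the smooth approximating density by $O(1/N)$ in the weighted norm. Bounded values of $N$ are covered by enlarging $C$.
\end{proof}

\subsection*{Proof of Theorem \ref{t1}}

\noindent\emph{Proof of Part (i).}
Put $g_\vartheta=\sqrt{f_\vartheta}$ and $g=g_0$, and let $\|\cdot\|$ be the Lebesgue $L^2$ norm. By B2, $g$ is locally absolutely continuous, $g'=0$ almost everywhere on $\{g=0\}$, and $(1+|y|)g'\in L^2$. For small $\vartheta$, the point $(y-\mu)/\sigma$ lies within $C|\vartheta|(1+|y|)$ of $y$. Integrating $|g'|$ over this range gives
\begin{equation}\label{env}
|g_\vartheta-g|\le|\vartheta|\,G,\qquad G=C\big[g+\mathcal M\{(1+|\cdot|)g'\}\big],
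\end{equation}
where $\mathcal M$ is the Hardy--Littlewood maximal operator. Since $\mathcal M$ is bounded on $L^2$, we have $G\in L^2$. Dominated convergence gives $\|g_\vartheta-g-\vartheta\cdot\xi g/2\|=o(|\vartheta|)$. Thus $E\xi=0$, and $\|g_\vartheta-g\|^2\ge|\vartheta|^2/8$ near zero.

By equivariance, \eqref{env} also holds around any small $\vartheta$, with an envelope of norm at most $C$. For a mixture $f_*=\theta f_{\vartheta_1}+(1-\theta)f_{\vartheta_2}$, regard $\sqrt{f_*}$ as the $L^2$ norm of a variable taking the values $g_{\vartheta_1}$ and $g_{\vartheta_2}$. The triangle inequality shows that changing the $\vartheta_h$ changes $\sqrt{f_*}$ by at most the larger change in the $g_{\vartheta_h}$. Changing $\theta$ to $\theta'$ changes it by at most $|\theta-\theta'|^{1/2}|g_{\vartheta_1}-g_{\vartheta_2}|$.

Let $\zeta_*=\sqrt{f_*}/g-1$. The class of these functions with $|\vartheta_1|,|\vartheta_2|\le\eta$ therefore has envelope $\eta G/g$. It is covered by $Cx^{-6}$ brackets of $L^2(f)$ size $x\eta$, for $0<x\le1$.

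We use the bracketing maximal inequality (van der Vaart and Wellner, 1996, Theorem 2.14.2). It bounds the expected supremum of an empirical process by $C\int_0^{e}\{1+\log N_{[\,]}(x)\}^{1/2}dx$, where $e$ is the $L^2(f)$ norm of the envelope. Applied to each group, it shows that the centered sum of the $\zeta_*(y_{ij})$ has expected supremum at most $C\sqrt n\,\eta$.

Now $\log(f_*/f)\le2\zeta_*$ and $E\zeta_*=-\|\sqrt{f_*}-g\|^2/2$. Consider a shell $2^{j-1}<\sqrt n\max_h|\vartheta_h|\le2^j$ inside a small neighborhood of zero. Groups 1 and 4 make the mean of $\sum\zeta_*$ at most $-c4^j$, while the centered part has expected supremum at most $C2^j$. So the probability that $L\ge0$ somewhere on the shell is at most $C2^{-j}$. Summing over large $j$ and using Lemma \ref{loc} proves Part (i). The same bound applies to the null MLE.

\medskip\noindent\emph{Proof of Part (ii).}
Restrict $w$ to a bounded set. In group $i$ put $w_i=\alpha+d_i\beta$. For almost every $y$, uniformly in $(t,w)$,
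\[
\sqrt n(\sqrt{f_*}-g)-w_i\cdot\xi g/2\to0,
\]
and the left side is dominated by a multiple of $G$. Its supremum over $(t,w)$ therefore tends to zero in $L^2$. The functions $\sqrt n\,\zeta_*-w_i\cdot\xi/2$ thus have an envelope tending to zero in $L^2(f)$. Their bracketing numbers are polynomial, uniformly in $n$. The maximal inequality and the law of large numbers give, uniformly in $(t,w)$,
\[
\sum_j\zeta_*(y_{ij})=\frac{\sqrt{q_i}}2\,w_i\cdot\tilde X_i-\frac{q_i}8|w_i|^2+o_p(1),\qquad
\sum_j\zeta_*^2(y_{ij})=\frac{q_i}4|w_i|^2+o_p(1),
\]
and $\max_j|\zeta_*(y_{ij})|=o_p(1)$. Expanding $2\log(1+\zeta_*)$ and summing over the groups yields $L=S\cdot w-|w|^2/2+o_p(1)$. With Part (i), this gives $R_n=\max_t|Z(t,X)|^2+o_p(1)$.

Pass to a subsequence along which all $q_i$ converge. The central limit theorem applies to the groups with a positive limit. The other $\tilde X_i$ are tight and have vanishing coefficients. By Lemma \ref{geo}, $R_n$ converges in law to $F(\cdot\,;\lim\gamma_n)$. This function is continuous, so P\'olya's theorem and Lemma \ref{Fsmooth} finish the proof. \qed

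\subsection*{Proof of Theorem \ref{t2}}

Put $X_i=n_i^{-1/2}\sum_j\psi(y_{ij})$, $\gamma=\gamma_n$, $\bar\delta=\delta+\eps$ and $\eps'=\{\min(n_2,n_3)+1\}^{-1/2}$. Note that
\begin{equation}\label{errors}
\eps^2+\eps\eps'\bar\delta+\eps'^2\bar\delta^2\le Cb_n/n.
\end{equation}

\medskip\noindent\emph{Step 1: expansion of $R_n$.}
Near the null, the derivatives of order $j\le4$ of each log mixture density in $(\vartheta_1,\vartheta_2)$ are bounded by $CM^j$. At the null, those of order at most three are affine functions of $\psi(y)$ whose coefficients are polynomials in $s_i$.

The information identity holds. Indeed, the second derivatives of $f(y;\mu,\sigma)$ at $(0,1)$ are $(y^jf)''$ for $j=0,1,2$. They are integrable, so $(y^jf)'$ has limits at $\pm\infty$. These limits vanish because $(y^jf)'/(1+|y|)$ is integrable.

Fix a small $\eta_1>0$. Let $\Omega$ be the event on which $\eps|X|\le\eta_1/4$, $\sum_{i,j}M^4(y_{ij})\le n(EM^4+1)$, and $L<0$ whenever $\eps|w|>\eta_1$. Chebyshev's inequality and Lemma \ref{loc} give $\Pr(\Omega^c)\le C/n$. On $\Omega$, for $\eps|w|\le\eta_1$,
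\[
L(t,w)=S\cdot w-\tfrac12|w|^2+\eps K(w)+O\{\eps^2(|X||w|^3+|w|^4)\},
\]
where
\[
K(w)=\sum_i\big\{\sqrt{q_i}\,H_i(t,X_i)[w,w]+q_iT_i(t)[w,w,w]\big\}.
\]
The quadratic form $H_i$ is linear in $X_i$, and the cubic form $T_i$ is nonrandom. Their coefficients are polynomials in $s_i$, $d_1$ and $d_4$.

For small $\eta_1$ we get $L\le|S||w|-|w|^2/4$. Since $|S|\le|X|$, every maximizer satisfies $|w|\le4|X|$. On this ball,
\[
L=\tfrac12|S|^2-\tfrac12|w-S|^2+\eps K(S)+O(\eps|X|^2|w-S|+\eps^2|X|^4).
\]
Hence $\sup_wL=|S|^2/2+\eps K(S)+O(\eps^2|X|^4)$. The same formula holds under $\beta=0$, with $(S_0,0)$ in place of $S=(S_0,Z)$. Subtracting and maximizing over $t$, we obtain on $\Omega$
\begin{equation}\label{Rexp}
R_n=\max_{|\phi|\le\gamma}|Z(\phi,X)+\eps W_1(\phi,X)|^2+O(\eps^2|X|^4),\qquad
W_1=\int_0^1\nabla_\beta K(S_0,\lambda Z)\,d\lambda.
\end{equation}

The vector $W_1$ is homogeneous quadratic in $x$, with bounded coefficients. Every occurrence of $x_2$ or $x_3$, and every term of $K$ from groups 2 and 3, carries a factor at most $\delta$. Also $s_1$ and $s_4$ are constant, and $d_1$ and $d_4$ have $t$-derivatives $O(\delta^2)$. The coefficients of $W_1$ therefore have $t$-derivatives $O(\delta)$, and by Lemma \ref{geo} they are $C$-Lipschitz in $\phi$. It follows that
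\[
W_1(\phi,x)=W_0(x^\circ)+O(\delta|x|^2),\qquad W_0(x^\circ)=W_1\{0,(x_1,0,0,x_4)\}.
\]

\medskip\noindent\emph{Step 2: a change of variables.}
We remove $W_0$ by transforming the Edgeworth expansion, a method of Bhattacharya and Ghosh (1978) and Skovgaard (1981). Let $B(x^\circ)$ be the quadratic map that equals $W_0(x^\circ)$ in the two coordinates $z$ and vanishes in all orthogonal directions. Put $Y=X+\eps B(X^\circ)$, so that $Y'=X'$. Let
\[
W(\phi,x)=W_1(\phi,x)-Z\{\phi,B(x^\circ)\}.
\]
Then $W$ satisfies the hypotheses of Lemma \ref{sym}, and $|W|\le C\delta|x|^2$ by \eqref{Zexp}. On $\Omega$, for small $\eta_1$, the norms $|X|$ and $|Y|$ are comparable and
\[
Z(\phi,X)+\eps W_1(\phi,X)=Z(\phi,Y)+\eps W(\phi,Y)+O(\eps^2|Y|^3).
\]
By \eqref{Rexp}, $R_n$ lies on $\Omega$ between two variables $\Psi(Y)$ of the form \eqref{Psi}, with $c_1=\pm C$. It suffices to prove the theorem for each of them.

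Let $P^\circ$ and $P'$ be the laws of the independent vectors $Y^\circ$ and $X'$. We claim that there are odd polynomials $p^\circ(x^\circ)$ and $p'(x')$, of degree at most three and with bounded coefficients, such that $\nu^\circ=(1+\eps p^\circ)\Phi$ and $\nu'=(1+\eps'p')\Phi$ satisfy
\begin{equation}\label{tv}
\int|P^\circ-\nu^\circ|\le C\eps^2,\qquad\int(1+|x'|)^4|P'-\nu'|(dx')\le C\eps'^2.
\end{equation}
Taking products in Lemma \ref{edge} gives the second bound. It also gives the first for the law of $X^\circ$, with some odd polynomial $p_1$.

On $|x^\circ|\le\eps^{-1/4}$, the map $x^\circ\mapsto y=x^\circ+\eps B(x^\circ)$ is a diffeomorphism whose image contains the ball of half that radius. Its inverse is $y-\eps B(y)+O(\eps^2|y|^3)$, with Jacobian $1-\eps\operatorname{div}B(y)+O(\eps^2|y|^2)$. It therefore carries $(1+\eps p_1)\Phi$ to a measure whose density with respect to $\Phi$ is
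\[
1+\eps\{p_1(y)+y\cdot B(y)-\operatorname{div}B(y)\}+O\{\eps^2(1+|y|)^6\}.
\]
The mass outside these balls is $O(\eps^2)$. The polynomial in braces after $\eps$ is odd, and we take it as $p^\circ$. This proves \eqref{tv}.

Put $\mathcal E=\{\Psi\le u\}$ and $H(x')=\nu^\circ\{x^\circ:(x^\circ,x')\in\mathcal E\}$. Then
\begin{equation}\label{split}
\Pr\{\Psi(Y)\le u\}=(\nu^\circ\otimes\nu')(\mathcal E)+\int H\,d(P'-\nu')+O(\eps^2).
\end{equation}

\medskip\noindent\emph{Step 3: the first term of \eqref{split}.}
Let $N_0=\max_\phi|Z|=\max_\phi\cos\phi\,|z_1+z_2\tan\phi|$. Both $N_0$ and $|z|$ have the form required in Lemma \ref{anti}(i), and
\[
|\Psi-N_0^2|\le C\eps\bar\delta(1+|x|)^4,\qquad \big|\Psi-|z|^2\big|\le C\bar\delta(1+|x|)^4.
\]
The set $\{N_0^2\le u\}$ is symmetric, so the odd polynomials $p^\circ$ and $p'$ integrate to zero over it. Their integrals over $\mathcal E$ are therefore $O(\eps\bar\delta)$. The product $p^\circ p'$ integrates to zero over $\{|z|^2\le u\}$, because this set does not involve $x'$. Its integral over $\mathcal E$ is therefore $O(\bar\delta)$. Together with Lemma \ref{sym}, this gives
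\begin{equation}\label{first}
(\nu^\circ\otimes\nu')(\mathcal E)=F(u;\gamma)+O(\eps^2+\eps\eps'\bar\delta).
\end{equation}

\medskip\noindent\emph{Step 4: the second term of \eqref{split}.}
Fix $x'$. By \eqref{Zexp} and convexity in $\phi$,
\[
\Big|\Psi-\max_\pm|z+\ell\pm\gamma\bar V|^2\Big|\le C\bar\delta^2(1+|x'|)^4(1+|x^\circ|)^4.
\]
Apply both parts of Lemma \ref{anti} in the variable $x^\circ$ to the part $\Phi$ of $\nu^\circ$. For the part $\eps p^\circ\Phi$, compare $\Psi$ with $|z|^2$ and use the oddness of $p^\circ$. This part contributes $O\{\eps\bar\delta(1+|x'|)^4\}$. We obtain
\[
H(x')=1-e^{-u/2}-\frac2\pi\gamma|\bar V(x')|\sqrt u\,e^{-u/2}+O\{\bar\delta^2(1+|x'|)^4\}.
\]
The measure $P'-\nu'$ has total mass zero. If $m>0$, then $\int|\bar V|\,d\nu'=\sqrt{\pi/2}$ because $p'$ is odd, and $\int|\bar V|\,dP'=c_n\sqrt{\pi/2}$. By \eqref{tv}, $|c_n-1|\le C\eps'^2=Cb_n/(m+1)$. By \eqref{tv} and Lemma \ref{Fsmooth},
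\begin{equation}\label{last}
\int H\,d(P'-\nu')=(c_n-1)\gamma\,\partial_\gamma F(u;0)+O(\bar\delta^2\eps'^2).
\end{equation}
Both statements also hold when $m=0$, since then $\gamma=0$ and $c_n=1$.

Finally, Lemma \ref{Fsmooth} gives
\[
F(u;c_n\gamma)=F(u;\gamma)+(c_n-1)\gamma\,\partial_\gamma F(u;0)+O(\delta^2\eps'^2).
\]
Combining this with \eqref{errors} and \eqref{split}--\eqref{last} proves the main bound. The last assertion follows from Lemma \ref{Fsmooth} and $\gamma\le C\delta$. \qed

\subsection*{Proof of Theorem \ref{t3}}

\noindent\emph{Proof of Part (i).}
Apply Theorem \ref{t2} conditionally on the group sizes, with $c_0=1/5$. Condition \eqref{design} fails with probability at most $Ce^{-cn}$. Given $m$, we have $b_n\le m+1$ always, and $b_n\le4$ except with probability $2e^{-m/8}$. Hence $Eb_n^2\le C$.

Put $\Gamma=c_n\delta$, so that $E\Gamma=\sqrt{r_*}\le\sqrt{2/\pi}$. We always have $c_n\le2/\sqrt\pi$. Under \eqref{design} we have $\delta^2\le3/5$, and so $\Gamma<0.9$.

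We first compare $c_n\gamma_n$ with $\arcsin\Gamma$ under \eqref{design}. Both vanish if $m=0$, so let $m>0$. Put $\sigma_\pm=|\bm a\pm\bm b|=\{1-(\bar a\pm\bar b)^2\}^{1/2}$. The law of cosines gives
\[
\sin^2\gamma_n=\frac{\delta^2-\bar b^2-(\sigma_+-\sigma_-)^2/4}{\sigma_+\sigma_-}=\delta^2+O(\delta^2\bar a^2+\bar b^2).
\]
Hence $|\gamma_n-\arcsin\delta|\le C(\bar a^2+\bar b^2/\delta)$. Also
\[
|c_n\arcsin\delta-\arcsin(c_n\delta)|\le C\delta^3|c_n-1|\le Cb_n/n.
\]
Since $E\bar a^2\le1/n$ and $E(\bar b^2\mid m)=\delta^2/n$, these errors have expectation $O(1/n)$.

Next, $|\Gamma-\delta|\le Cb_n/\sqrt n$ under \eqref{design}, and $E(\delta-\sqrt r)^2\le E(\delta^2-r)^2/r\le1/n$. Thus $\operatorname{Var}\Gamma\le C/n$. By Lemma \ref{Fsmooth}, the map $x\mapsto F(u;\arcsin x)$ has a bounded Lipschitz derivative on $[0,0.9]$, uniformly in $u$. Expand it around $E\Gamma$ and average over the designs satisfying \eqref{design}. The linear term has exponentially small mean, and the remainder has mean $O(1/n)$. This proves Part (i).

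\medskip\noindent\emph{Proof of Part (ii).}
By Part (i) and Lemma \ref{Fsmooth}, $\Delta_n(r)\le C|\sqrt r-\sqrt{r_*}|+C/n$. When $r_*\le r$, evaluation at $u=1$ also gives $\Delta_n(r)\ge c(\sqrt r-\sqrt{r_*})-C/n$. It remains to estimate $\sqrt r-\sqrt{r_*}$.

Put $\lambda=nr$. For a unit vector $e\in\RR^2$, the characteristic function of $e\cdot V$ is $g_e^n$, where
\[
g_e(x)=1-r+rE\cos(x\,e\cdot\xi)\in[0,1].
\]
Let $E_e$ denote the average over the unit circle. We use $|V|=(\pi/2)E_e|e\cdot V|$ and $|y|=(2/\pi)\int_0^\infty(1-\cos xy)x^{-2}dx$. Subtracting the same identity for a normal vector with covariance $\lambda\bm I_2$ gives
\begin{equation}\label{fourier}
\sqrt r-\sqrt{r_*}=\sqrt{\frac2{\pi n}}\;E_eI_e,\qquad
I_e=\int_0^\infty\frac{g_e(x)^n-e^{-\lambda x^2/2}}{x^2}\,dx.
\end{equation}
Note that $\tau_n(r)=n^{-1/2}\min(\lambda^{1/2},\lambda^{-1/2})$.

For the upper bound, the case $\lambda\le1$ follows from $0\le r_*\le4r/\pi$. Let $\lambda>1$. For a small fixed $x_0$ and $x\le x_0$, we have $g_e\le e^{-rx^2/4}$ and $|g_e-e^{-rx^2/2}|\le Crx^4$. Hence
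\begin{equation}\label{dom}
|g_e^n-e^{-\lambda x^2/2}|\le C\lambda x^4e^{-\lambda x^2/8},\qquad x\le x_0.
\end{equation}
For $x>x_0$, Lemma \ref{edge} gives $g_e\le1-cr$, so this range contributes $O(e^{-c\lambda})$. Thus $|I_e|\le C\lambda^{-1/2}$, as required.

For the lower bound we may assume $r\le1/12$, since otherwise $\tau_n(r)\le\sqrt{12}/n$. We use the inequality $\sin^{-2}y\ge y^{-2}+1/3$. It follows from the Laurent series for $0<|y|<\pi$ and is trivial for $|y|\ge\pi$. It gives $1-\cos y\le(y^2/2)/(1+y^2/12)$, and the right side is concave in $y^2$. Since $E(e\cdot\xi)^2=1$, Jensen's inequality and $-\log(1-y)\le y/(1-y)$ yield
\[
-\log g_e(x)\le\frac{rx^2/2}{1+x^2/12-rx^2/2}\le\frac{rx^2/2}{1+x^2/24}.
\]
The integrand in \eqref{fourier} is therefore nonnegative, and $r_*\le r$. If $\lambda\ge1$, it is at least $e^{-1/2}\lambda x^2/50$ on $x\le\lambda^{-1/2}$, so $I_e\ge c\lambda^{-1/2}$. If $\lambda<1$, it is at least $(e^{-12}-e^{-18})x^{-2}$ on $x\ge6/\sqrt\lambda$, so $I_e\ge c\lambda^{1/2}$. This proves Part (ii).

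\medskip\noindent\emph{Proof of \eqref{exact}.}
As $r\to0$ and $\lambda\to\infty$, for fixed $y$,
\[
n\log g_e(y/\sqrt\lambda)=-\frac{y^2}2+\frac{y^4\{E(e\cdot\xi)^4+o(1)\}}{24\lambda}.
\]
By \eqref{dom} and dominated convergence, $\sqrt\lambda\,E_eI_e\to\sqrt{\pi/2}\,E_eE(e\cdot\xi)^4/24$. Since $E_e(e\cdot\xi)^4=3|\xi|^4/8$, formula \eqref{fourier} gives
\[
\sqrt r-\sqrt{r_*}=\frac{E|\xi|^4+o(1)}{64\,n\sqrt r}.
\]
Now \eqref{exact} follows from Part (i), Lemma \ref{Fsmooth} and $1/n=o\{1/(n\sqrt r)\}$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aza\"is, J.-M., Delmas, C. and Rabier, C.-E. (2014). Likelihood ratio test process for quantitative trait locus detection. \emph{Statistics} 48, 787--801.

Bhattacharya, R. N. and Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. \emph{Ann. Statist.} 6, 434--451.

Bhattacharya, R. N. and Rao, R. R. (1976). \emph{Normal Approximation and Asymptotic Expansions}. Wiley.

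Chandra, T. K. and Ghosh, J. K. (1979). Valid asymptotic expansions for the likelihood ratio statistic and other perturbed chi-square variables. \emph{Sankhy\=a A} 41, 22--47.

Chen, Z. and Chen, H. (2005). On some statistical aspects of the interval mapping for QTL detection. \emph{Statist. Sinica} 15, 909--925.

Davies, R. B. (1987). Hypothesis testing when a nuisance parameter is present only under the alternative. \emph{Biometrika} 74, 33--43.

Ekvall, K. O., H\"ossjer, O., Bottai, M. and Albin, J. M. P. (2026). Asymptotics for likelihood ratio tests of boundary points with singular information and unidentifiable nuisance parameters. arXiv:2605.08471.

Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.

Lander, E. S. and Botstein, D. (1989). Mapping Mendelian factors underlying quantitative traits using RFLP linkage maps. \emph{Genetics} 121, 185--199.

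Liu, G. and Hu, Z. (2023). Testing quantitative trait locus effects in genetic backcross studies with double recombination occurring. \emph{J. Appl. Statist.} 50.

Liu, G., Li, P., Liu, Y. and Pu, X. (2020). Hypothesis testing for quantitative trait locus effects in both location and scale in genetic backcross studies. \emph{Scand. J. Statist.} 47. arXiv:2507.14253.

Mattner, L. (2007). One optional observation inflates $\alpha$ by $100/\sqrt n$ per cent. arXiv:0710.5154.

Rabier, C.-E. (2014). On quantitative trait locus mapping with an interference phenomenon. \emph{Test} 23, 311--329.

Skovgaard, I. M. (1981). Transformation of an Edgeworth expansion by a sequence of smooth functions. \emph{Scand. J. Statist.} 8, 207--217.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

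\endgroup
\end{document}
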